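# Deciding the Feasibility of a Booking with a Tolerance: A Dichotomy for Minor-Closed Classes, up to One Pipe

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Deciding the feasibility of a booking in a passive gas network with nonlinear potential-based flows is in P on trees and on a single cycle, and it is coNP-hard in general. We locate the line between these cases for the problem with an additive tolerance encoded in binary. Let $\mathcal G$ be a minor-closed graph class. If $\mathcal G$ omits some $K_{2,k}$ and some ladder, the problem is solvable in polynomial time on all networks whose blocks are members of $\mathcal G$ with a fixed number of added pipes. This covers cactus graphs. For every other $\mathcal G$, one added pipe rules out a polynomial-time algorithm unless FPT = W[1]. For arbitrary load intervals in place of bookings, the same dichotomy holds without the added pipe. For bookings, the pipe cannot be omitted: we give a polynomial-time algorithm for all outerplanar networks, which include the ladders.

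## 1. Introduction

In the European entry-exit gas market, traders buy capacity rights, called bookings, at the nodes of a network. Later, they may nominate any balanced injections and withdrawals within these rights. The transmission system operator thus has to certify in advance that a whole polytope of nominations can be transported; see [9]. The same task arises for general load intervals in robust network design [18].

We consider passive networks with stationary nonlinear potential-based flows. Here, feasibility is characterized by the maximum potential-differences between pairs of nodes [12]. It can be decided in polynomial time on trees [12, 15] and on a single cycle [13]. Related robust problems have been treated by monotonicity arguments [20] and by polynomial optimization [2]. Thürauf [17] proved coNP-hardness on the graphs $K_{2,k}$ with attached leaves. He asked where the line between easy and hard networks lies, and he proposed cactus graphs as the next case.

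On cactus graphs, an exact decision already requires comparing sums of square roots, even for a single nomination; see Remark 2.4. To separate this arithmetic issue from the search for a worst nomination, we allow an additive tolerance $\varepsilon$. It is encoded in binary, so "polynomial" always means polynomial in $\log(1/\varepsilon)$. The hardness result of [17] persists in this setting.

We prove three results; see also Table 1.

1. For fixed $k$, the problem is solvable in polynomial time on networks that have neither $K_{2,k}$ nor the ladder $L_k$ as a minor. This holds for arbitrary load intervals, which we call boxes. Examples are cactus graphs, wheels, and networks with a bounded number of independent cycles per block.
2. Ladders are a second source of hardness, unless FPT = W[1]. For boxes, minors of ladders suffice. For bookings, we need one more pipe and only a single exit.
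3. For bookings, the problem is solvable in polynomial time on outerplanar networks. Hence the additional pipe is needed.

Together with [17], the first two results classify every minor-closed class; see Theorem 5.5.

| Networks | Bookings | Boxes |
|---|---|---|
| trees, single cycle | polynomial, even exactly [12, 13] | polynomial (Thm. 4.8) |
| no $K_{2,k}$ and no $L_k$ minor, $k$ fixed | polynomial (Thm. 4.8) | polynomial (Thm. 4.8) |
| outerplanar | polynomial (Thm. 6.3) | hard (Thm. 5.4) |
| minor of a ladder plus one pipe | hard (Thm. 5.4) | hard (Thm. 5.4) |
| all $K_{2,k}$ with leaves | coNP-hard [17] | coNP-hard [17] |

TABLE 1. Complexity with a binary tolerance. "Hard" means not polynomial under Assumption 2.5, which follows from FPT ≠ W[1].

As in [13], our algorithms reduce to polynomial systems of fixed dimension. With many cycles, exact elimination leads to exponential degrees. We instead cover the solution set by holomorphic charts, in the spirit of the analytic parametrizations studied in [5], and show that polynomially many charts suffice. The graph structure comes from [11]. Our hardness proof adapts the idea of Ben-Or and Cleve [4] to add an intermediate result to a register, use it, and subtract it again. Computation by nonlinear resistive networks is also studied in [16], where amplifiers are available. Our networks contain only pipes.

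Section 2 states the problems, and Section 3 collects basic tools. The three results are proved in Sections 4–6. Section 7 concludes.

## 2. Problem Description

A network is a directed graph $G=(V,A)$ with $n=|V|$ nodes and rational coefficients $\Lambda_a>0$. Its arcs are called pipes. The underlying undirected graph is simple and connected, and all graph notions refer to it. We write $\partial q_u$ for the net outflow of $q\in\mathbb R^A$ at $u$, and we set $\psi(x):=x|x|$.

**Definition 2.1.** A *box* is a nonempty set
$$\mathcal D=\Big\{d\in\mathbb R^V: d^-\le d\le d^+,\ \sum_{u\in V} d_u=0\Big\}$$
with rational bounds. Its elements are *nominations*. A *booking* is a box with intervals $[0,b_u]$ at entries, $[-b_u,0]$ at exits, and $\{0\}$ elsewhere.

**Definition 2.2.** Given rational potential bounds $0<\pi^-\le\pi^+$, a box is *feasible* if for each $d\in\mathcal D$ there is a solution of
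$$\partial q=d,\tag{1a}$$
$$\pi_u-\pi_v=\Lambda_a\psi(q_a),\qquad a=(u,v)\in A,\tag{1b}$$
$$\pi^-\le\pi\le\pi^+.\tag{1c}$$

Constraints (1a) and (1b) determine $q$ uniquely and $\pi$ up to a constant shift [14]. Let $\varphi_{st}$ be the maximum of $\pi_s-\pi_t$ over all $d\in\mathcal D$. A suitable shift exists if and only if the intervals $[\pi_u^--\pi_u,\pi_u^+-\pi_u]$ intersect pairwise. This gives the characterization of [12]: the box is feasible if and only if
$$\varphi_{st}\le\pi_s^+-\pi_t^-\qquad\text{for all } s,t\in V.\tag{2}$$

We study the following problems, in which $\varepsilon>0$ is a rational number encoded in binary.

> **Feasibility of a Booking with Tolerance (FBT).**
> *Input:* A network, potential bounds, a booking, and $\varepsilon$.
> *Task:* Accept if the booking is feasible. Reject if it is infeasible even after all upper potential bounds are raised by $\varepsilon$. Otherwise, either answer is allowed.

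The same problem for arbitrary boxes is denoted by **BoxT**.

> **Maximum Potential-Difference with Tolerance (MPDT).**
> *Input:* A network, a box, nodes $s\neq t$, and $\varepsilon$.
> *Task:* Compute $\varphi_{st}$ up to $\varepsilon$ and a rational nomination with $\pi_s-\pi_t\ge\varphi_{st}-\varepsilon$.

**Observation 2.3.** By (2), an algorithm for MPDT solves the feasibility problems. Conversely, for rational $0\le\theta<\theta'$, the feasibility problems can distinguish $\varphi_{st}\le\theta$ from $\varphi_{st}\ge\theta'$. To see this, let $C$ bound all potential-differences. Set $\pi_t^-=C+1$ and $\pi_s^+=C+1+\theta$. Set all other lower bounds to $1$, all other upper bounds to $2C+2+\theta$, and $\varepsilon=(\theta'-\theta)/2$. Then only the pair $(s,t)$ can violate (2).

**Remark 2.4.** For an integer $p\ge2$, consider a triangle with coefficients $\alpha,p\alpha/2,p\alpha/2$, where $\alpha=(p-1)^2/(2p)$. A unit flow between the ends of the first pipe causes the drop $(p+1)/2-\sqrt p$. Thus, exact feasibility on a chain of triangles with one entry and one exit decides inequalities $\sum_i\sqrt{p_i}\ge K$. No polynomial-time algorithm is known for this task; see, e.g., [1].

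The *ladder* $L_k$ is the $2\times k$ grid. A *block* is a maximal connected subgraph without a cut node of its own. For a minor-closed class $\mathcal G$, let $\mathcal G[c]$ consist of the networks in which every block becomes a member of $\mathcal G$ after deleting at most $c$ pipes. If $\mathcal G$ is the class of forests, then $\mathcal G[0]$ consists of the trees and $\mathcal G[1]$ of the cactus graphs.

**Assumption 2.5.** No algorithm decides in time $2^{O(\omega)}\nu^{O(1)}$ whether a graph on $\nu$ nodes has a clique of size $\omega$.

This assumption is used only for lower bounds. It follows from FPT ≠ W[1], see [7], and it implies P ≠ NP.

## 3. Notations and Basic Observations

We often use the inequality
$$|\psi^{-1}(x)-\psi^{-1}(y)|\le\sqrt{2|x-y|}.\tag{3}$$

We also replace $\Lambda_a\psi$ by other *laws* $f_a$, i.e., odd increasing bijections of $\mathbb R$. A *state* is a pair $(q,\pi)$ with $\pi_u-\pi_v=f_a(q_a)$ for all $a=(u,v)$. Every balanced load vector $d=\partial q$ has a state, which is unique up to a shift of $\pi$. States contain no cyclic flow, so $|q_a|$ is at most the total injection. A function is *$\mu$-regular* if its difference quotients lie in $[\mu,1/\mu]$.

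Part (c) of the next lemma is the well-known comparison principle; see, e.g., [20].

**Lemma 3.1.** Let $(q',\pi')$ be a state, and let $(q,\pi)$ satisfy $|\pi_u-\pi_v-f_a(q_a)|\le\eta$ for all $a=(u,v)$.

(a) If $\partial q=\partial q'$, the potential-differences of $\pi$ and $\pi'$ agree up to $n\eta$.

(b) If all laws are $\mu$-regular, they agree up to $n(\eta+\|\partial q-\partial q'\|_1/\mu)$.

(c) If $\eta=0$, $\pi_t=\pi'_t$, and $\partial q\le\partial q'$ on $V\setminus\{t\}$, then $\pi\le\pi'$.

*Proof.* Let $w=\pi-\pi'$. Let $U$ be a nonempty proper superlevel set of $w$, with gap $\gamma=\min_Uw-\max_{V\setminus U}w>0$. Orient the pipes of the cut out of $U$. Each of them satisfies $f_a(q_a)-f_a(q_a')\ge\gamma-\eta$, and the values $q_a-q_a'$ sum to $\sum_{u\in U}(\partial q_u-\partial q'_u)$.

This gives $\gamma\le\eta$ in (a) and $\gamma\le\eta+\|\partial q-\partial q'\|_1/\mu$ in (b). Summing over all gaps proves both claims. In (c), the set $U=\{w>0\}$ yields a contradiction unless it is empty. □

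A number is *moderate* if its absolute value is at most $2^{P}$, where $P$ is polynomial in the encoding length of the current input, including its precision. We use four standard tools.

**(T1)** For the smooth laws used below, the state of a rational load vector can be approximated in polynomial time. Its flow minimizes the strongly convex function $\sum_a\int_0^{q_a}f_a$ subject to (1a), so the ellipsoid method applies [10].

**(T2)** For a fixed number of real variables and densely encoded polynomials, decision and quantifier elimination take polynomial time [3]. By bisection, we can approximate maximizers over bounded semialgebraic sets and complex roots of univariate polynomials.

**(T3)** Let $F$ be defined on an interval or a rectangle. Suppose that $F$ is within $\eta$ of a function that is holomorphic and bounded by $C\geq 2\eta$ on the concentric disc or bidisc whose radii are twice the side lengths. Then Chebyshev interpolation of $F$ with a degree $\Delta=O(\log(C/\eta))$ has error $O(\eta\log^2\Delta)$. This follows by truncating the Taylor series and using the Lebesgue constant $O(\log\Delta)$ in each variable [19]. The interpolant is computed from approximate values of $F$ alone, and we round its coefficients to rationals.

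**(T4)** Let $Z\subset\mathbb C$ be finite, $K\ge1$, and $0<\rho\le M$. Starting from $[-M,M]$, bisect every interval $I$ with $|I|>\rho$ and $\operatorname{dist}(I,Z)<K|I|$. Each point of $Z$ causes $O(K)$ bisections per level, so $O(1+K|Z|\log(2M/\rho))$ intervals arise. Each is either *short*, with $\rho/2<|I|\le\rho$, or *far*, with $|I|>\rho$ and $\operatorname{dist}(I,Z)\ge K|I|$. If $Z$ is known only up to $\rho$, we run the procedure with $K+1$.

## 4. Networks Without a $K_{2,k}$ or Ladder Minor

In this section, $k$ is fixed and $G$ has neither a $K_{2,k}$ nor an $L_k$ minor. The symbol $O(1)$ denotes a bound that depends only on $k$. We solve MPDT for an arbitrary box.

We begin with two simplifications. First, suppose that for some node $x$ a component of $G-x$ contains neither $s$ nor $t$. We delete this component and add its load intervals to that of $x$. This preserves $\varphi_{st}$, and nominations are easily lifted back. We repeat this *pruning* as long as possible.

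Second, let $M_0$ bound all flows. We replace $\Lambda_a\psi(q)$ by $\Lambda_a\psi(q)+\delta q$ on $[-M_0,M_0]$ and continue it affinely to a $C^1$ law. By Lemma 3.1(a), potential-differences change by at most $n\delta M_0$, which we make smaller than $\varepsilon/4$. The new laws are semialgebraic and $\mu$-regular with moderate $1/\mu$.

**Definition 4.1.** A *piece* $(H,T)$ is a connected subgraph $H$ with at least one pipe, together with a set $T\subseteq V(H)$ of *terminals*. The set $T$ contains every node of $H$ that belongs to $\{s,t\}$ or is incident with a pipe outside $H$. The other nodes are *inner* nodes. We use three ways of forming pieces.

- $(H,T)$ is *glued* from pieces $(H_i,T_i)$ if these partition its pipes and $T\cap V(H_i)\subseteq T_i$.
- A *chain* is a series composition of pieces $B_1,\dots,B_m$, called *beads*, where $B_j$ has the two terminals $c_{j-1},c_j$. The nodes $c_j$ are *junctions*. The terminals of the chain are $c_0,c_m$.
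- A *fan* is a chain with $m\ge2$ and a third terminal, the *hub*, which is joined by a pipe to each of $c_1,\dots,c_{m-1}$.

Because of the pruning, every component of $H-x$ contains a terminal, for every piece and every node $x$.

Define the *depth* of a graph $F$ by $\operatorname{dep}(\emptyset)=0$ and
$$\operatorname{dep}(F)=\max_{B\text{ block of }F}\Big(1+\min_{v\in V(B)}\operatorname{dep}(B-v)\Big).$$
Depth does not increase when passing to subgraphs, and $\operatorname{dep}(F)\le h$ can be tested in time $n^{O(h)}$. By [11, Theorem 1], graphs without an $L_k$ minor can be colored with $O(1)$ colors so that each connected subgraph without a cut node has a color that appears exactly once. Deleting the node of that color and using induction gives $\operatorname{dep}(G)=O(1)$.

**Lemma 4.2.** Every piece with $O(1)$ terminals can be built from single pipes in $O(1)$ rounds. Each step forms a chain, forms a fan, or glues $O(1)$ pieces, and all pieces involved have $O(1)$ terminals. The construction can be found in polynomial time.

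*Proof.* We use induction on $h=\operatorname{dep}(H-T)$. For $h=0$, there are only $O(1)$ pipes. Let $h\ge1$. Since there is no $K_{2,k}$ minor,

(∗) $H-T$ has fewer than $k|T|^2$ disjoint connected subgraphs that are each adjacent to two terminals.

In particular, $H-T$ has $O(1)$ components. Consider a component $F$. Call a block of $F$ *exposed* if it contains a neighbor of $T$ that is not a cut node of $F$.

Suppose that $F$ has several blocks and that $k$ of them contain such a neighbor of the same terminal. Choose one neighbor in each. Deleting the chosen nodes leaves $F$ connected, and each of them has a neighbor in the remainder. This is a $K_{2,k}$ minor. Hence only $O(1)$ blocks are exposed.

Every leaf of the block-cut tree of $F$ is exposed, because of the pruning. Thus, this tree has $O(1)$ leaves. Call a block *special* if it is exposed or has at least three cut nodes. We mark the following $O(1)$ nodes:

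- all cut nodes that lie in a special block or in at least three blocks;
- in each special block $B$, a node $v_B$ with $\operatorname{dep}(B-v_B)\le h-1$.

The other blocks form $O(1)$ chains with marked ends, in which only junctions can be adjacent to $T$. We walk along each chain. We mark the current junction as soon as the junctions after the last mark have, in total, two distinct neighbors in $T$. By (∗), this adds $O(1)$ marks.

Taking the marked nodes as further terminals, $H$ is glued from $O(1)$ pieces of three kinds:

1. a pipe from $T$ to $T$ or to a marked node;
2. a special block together with the pipes from its unmarked nodes to $T$;
3. the blocks between two consecutive marks of a chain, together with the pipes from the unmarked junctions to $T$.

In the second kind, the inner nodes lie in $B-v_B$, so induction applies. In the third kind, all pipes to $T$ end in the same terminal. The piece is therefore a chain of blocks, or a fan whose beads are chains of blocks. Each of these blocks $B$ is glued from the single piece in which a node $v_B$ as above is an additional terminal. Again, induction applies. □

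Next, we reduce the number of variable loads. The *trace* of a state of a piece is $(x,p)=(\partial q_u,\pi_u)_{u\in T}$, where $\partial q$ is computed within the piece. A state is *admissible* if all inner loads lie in their intervals. A *pattern* fixes all but $O(1)$ inner loads at one of their bounds.

**Lemma 4.3.** For every piece in the construction of Lemma 4.2, we can compute in polynomial time a list of patterns with the following property. Every trace of an admissible state is the trace of an admissible state that obeys a listed pattern.

*Proof.* We use induction on the rounds. For a gluing, we leave the terminals of the parts unfixed and combine the patterns of the parts in all ways.

Now consider a chain or a fan and fix a trace. Order the inner nodes along the chain: first those of $B_1$, then $c_1$, then those of $B_2$, and so on. The admissible states with the given trace form a compact set. Choose one whose inner load vector $d$ is lexicographically smallest. If all inner loads are at their lower bounds, we have a pattern. Otherwise, let $w$ be the first node with $d_w>d_w^-$.

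Keep the terminal potentials fixed. Near the chosen state, the terminal outflows are a $C^1$ function $x(d)$ of the inner loads. Its linearization is the resistor network with conductances $1/f_a'(q_a)$. For $y\in\mathbb R^T$, let $g$ be the extension of $y$ that is harmonic at the inner nodes of this network. Symmetry of the Laplacian gives $\partial(y^\top x)/\partial d_u=-g_u$.

Our state minimizes $d_w$ subject to the prescribed value of $x(d)$, the load bounds, and fixed loads before $w$. By the Fritz John conditions, there is $(y_0,y)\ne0$ with $y_0\ge0$ such that $d$ minimizes $y_0d_w-\sum_ug_ud_u$ over the intervals of $w$ and the later nodes. If $y=0$, then $d_w=d_w^-$, a contradiction. Hence $g\ne0$, and every node $u$ after $w$ satisfies
$$g_u>0\Rightarrow d_u=d_u^+,\qquad g_u<0\Rightarrow d_u=d_u^-.\tag{4}$$

We claim that $g$ is a nonzero constant, or the sequence $(g_{c_j})_j$ splits into $O(1)$ strictly monotone stretches. Each bead acts as a single resistor. Let $J_j$ be its current from $c_j$ to $c_{j-1}$. In a chain, all $J_j$ are equal, which proves the claim.

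In a fan, put $e_j=g_{c_j}-g_{\rm hub}$. The sequence $(u_i)=(e_0,J_1,e_1,\dots,J_m,e_m)$ satisfies
$$u_{i+1}-u_{i-1}=r_iu_i\tag{5}$$
with $r_i>0$. If two consecutive terms vanish, then all do, and $g$ is constant. Otherwise, consider $P_i=u_iu_{i+1}$. Since $P_i-P_{i-1}=r_iu_i^2$, this sequence is nondecreasing and has at most two zeros. Hence $u_{i-1}u_{i+1}u_i^2=P_{i-1}P_i>0$ for all but three indices. So $J_jJ_{j+1}>0$ for all but three $j$, and the claim follows.

Call a bead *exceptional* if it contains $w$, or if $g$ does not have the same strict sign at its two ends. By the claim, $O(1)$ beads are exceptional. Consider a maximal run of other beads. By the choice of $w$, the maximum principle, and (4), its loads other than those at its two ends are all at their lower bounds or all at their upper bounds.

We enumerate the exceptional beads and the bound used on each run. We leave the ends of the exceptional beads unfixed and apply induction inside them. □

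From now on, all inner loads of the pieces under consideration are fixed rational numbers.

**Definition 4.4.** An *$(M,\eta)$-atlas* of a piece is a list of subsets of $\mathbb R^T\times\mathbb R^T$, called *charts*, each given by a quantifier-free formula. A chart is *sound* if all its points are within maximum-norm distance $\eta$ of a trace. We require that every trace $(x,p)$ with $\|x\|_\infty\le M$ lies in a sound chart. A family of pieces is *tame* if such atlases can be computed in time polynomial in the input length, $\log M$, and $\log(1/\eta)$.

An atlas may contain unsound charts, and we never need to recognize them. Single pipes are tame. We show that the three operations preserve tameness.

**Lemma 4.5.** Gluings of $O(1)$ tame pieces with $O(1)$ terminals are tame.

*Proof.* If $\|x\|_\infty\le M$, the terminal outflows of the parts are bounded by a moderate $M'$. Compute $(M',\eta')$-atlases of the parts. For each choice of one chart per part, identify the potentials at shared nodes. Require that the outflows of the parts sum to $x_u$ at $u\in T$ and to the fixed load at their other terminals. Then eliminate the auxiliary variables by (T2).

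Every trace with $\|x\|_\infty\le M$ is covered by a choice of sound charts. Conversely, any point obtained from sound charts yields flows and potentials on $H$ that violate the laws by at most $2\eta'$, and the loads by $O(\eta')$ at $O(1)$ nodes. By Lemma 3.1(b), this point is within $O(n\eta'/\mu)$ of a trace. We choose $\eta'$ accordingly. □

For a piece with two terminals $a,b$, the *characteristic* $\chi(x)$ is the difference $\pi_a-\pi_b$ when the outflow at $a$ is $x$. Its derivative is an effective resistance and lies in $[\mu/|A|,|A|/\mu]$. We rename $\mu/|A|$ as $\mu$, so that all characteristics are $\mu$-regular.

**Lemma 4.6.** Let $F$ be the characteristic of a tame piece with two terminals, or its inverse. Let $M\ge1$ and $\eta,\theta\in(0,1)$. In time polynomial in the input length, $\log M$, $\log(1/\eta)$, and $1/\theta$, we can compute:

(a) a piecewise polynomial function within $\eta$ of $F$ on $[-M,M]$;

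(b) a partition of $[-M,M]$ into intervals $I$, each admitting a real polynomial $g$ and a number $r>0$ with the following properties. At all complex points within distance $20|I|$ of $I$, we have $|g'-r|\le\theta r$. At all real points among them, we have $|F-g|\le\eta$.

*Proof.* (a) Compute an atlas with precision $\eta'$ and sufficiently large moderate range. Project its charts to the plane of the graph of $F$, with coordinates $(x,y)$. Sound charts cover this graph over $[-M,M]$ and stay within vertical distance $O(\eta'/\mu)$ of it.

Let $P(x,y)$ be the squarefree part of the product of all nonzero polynomials describing the projections. Let $Z$ be the set of complex zeros of the resultant of $P$ and $\partial P/\partial y$. It includes the zeros of the leading coefficient of $P$ in $y$. Apply (T4) with $K=3$ and $\rho=\eta'$.

On a short interval, $F$ is within $\eta'/\mu$ of a constant. On a far interval $I$, the roots $y(x)$ of $P$ are distinct and holomorphic on the concentric disc of radius $2|I|$. This disc has distance at least $\eta'$ from $Z$. Cauchy's root bound therefore bounds the roots there by a number that is moderate for precision $\eta'$.

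Over $I$, every projected chart is a union of graphs of real roots and of bands bounded by them. Some sound chart is nonempty over $I$. It is bounded there, so its closure contains one of these graphs. Thus, $F$ is within $O(\eta'/\mu)$ of that root on all of $I$.

We now interpolate $F$ on each interval by (T1) and (T3). The error is $O(\eta'\mu^{-1}\log^2\Delta)$, where $\Delta$ is polynomial in the input length, $\log M$, and $\log(1/\eta')$. A value $\eta'$ of polynomial encoding length makes this at most $\eta$.

(b) Put $\rho=\eta\mu/50$. Apply (a) on $[-41M,41M]$ with error $\mu\rho/5$, and let $\Delta\geq1$ bound the degrees. Let $Z$ consist of the breakpoints and of the zeros of the derivatives of all nonconstant polynomials used. Apply (T4) with $K=42\Delta/\theta$, and let $x_0$ be the center of a resulting interval $I$.

If $I$ is short, take $g(x)=F(x_0)+\mu(x-x_0)$ and $r=\mu$. If $I$ is far, let $g$ be the polynomial used on $I$, and put $r=g'(x_0)$. Since $F$ increases by more than $\mu\rho/2$ across $I$, so does $g$ by a positive amount. Within distance $20|I|$ of $I$, each linear factor of $g'$ has relative deviation at most $\theta/(2\Delta)$ from its value at $x_0$. Hence $|g'/r-1|\le e^{\theta/2}-1\le\theta$, and $r>0$. □

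The next lemma is the main step. Its point is that two suitably chosen coordinates control an entire fan, however long it is.

**Lemma 4.7.** Chains and fans with tame beads are tame.

*Proof.* The characteristic of a chain is a sum of translates of the characteristics of its beads. A thin neighborhood of the approximation from Lemma 4.6(a) gives an atlas.

Consider a fan. Let $U_j=\pi_{c_j}-\pi_{\rm hub}$, and let $y_j$ be the flow entering $B_j$ at $c_j$. Then
$$U_j-U_{j-1}=\chi_j(y_j),\qquad y_{j+1}-y_j=f_j^{-1}(U_j)+\text{const},$$
where $f_j$ is the law of the pipe from $c_j$ to the hub. Put $\ell=2m$ and $(\xi_0,\dots,\xi_\ell)=(U_0,y_1,U_1,\dots,y_m,U_m)$. The equations become
$$\xi_{i+1}-\xi_{i-1}=F_i(\xi_i),\qquad 1\le i<\ell,\tag{6}$$
where each $F_i$ is $\mu$-regular and satisfies Lemma 4.6. The trace is an affine function of $\xi$ and $\pi_{\rm hub}$. Traces with $\|x\|_\infty\le M$ satisfy $\|\xi\|_\infty\le M'$ for a moderate $M'$.

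*The linear recurrence.* For complex coefficients $r$ in (5), let $\Delta_{ij}(r)$ be the determinant of the map $(u_0,u_1)\mapsto(u_i,u_j)$. We have
$$\Delta_{ii}=0,\qquad\Delta_{i,i+1}=(-1)^i,\qquad\Delta_{i,j+1}=\Delta_{i,j-1}+r_j\Delta_{ij}.$$
For $i<j$, it follows that $(-1)^i\Delta_{ij}$ is a multilinear polynomial with nonnegative coefficients that contains the monomial $r_{i+1}\cdots r_{j-1}$. Every solution of (5) satisfies
$$\Delta_{ij}u_l=\Delta_{lj}u_i+\Delta_{il}u_j.\tag{7}$$

The difference of two solutions of (6) solves (5) with $r_i\in[\mu,1/\mu]$. For such $r$ and $i<j$, we have $\mu^\ell\le|\Delta_{ij}|\le(2/\mu)^\ell$. Hence each value of $(\xi_i,\xi_j)$ determines a unique solution $\Xi_{ij}(\xi_i,\xi_j)$ of (6). The map $\Xi_{ij}$ has a moderate Lipschitz constant and can be evaluated by bisection on $\xi_{i+1}$.

If $\tilde\xi$ satisfies (6) up to errors of $2\eta'$, then
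$$\|\tilde\xi-\Xi_{ij}(\tilde\xi_i,\tilde\xi_j)\|_\infty\le C\eta',\qquad C=(2/\mu)^{O(\ell)}.\tag{8}$$
This follows by comparing both vectors with the exact solution that starts with $\tilde\xi_0,\tilde\xi_1$.

*The charts.* For $1\le l<\ell$, partition $[-M',M']$ by Lemma 4.6(b) for $F_l$, with precision $\eta'$ and $\theta=1/(4\ell)$. For $l\in\{0,\ell\}$, use a single interval. For all $i<j$ and all intervals $I_i,I_j$ of the respective partitions, interpolate $\Xi_{ij}$ on $I_i\times I_j$ with degree $O(\log(M'/\eta'))$. Map the image of the interpolant to the trace space, with $\pi_{\rm hub}$ arbitrary. The $\eta/2$-neighborhood of the result is a chart. There are polynomially many charts.

*Covering.* Let $\xi^*$ solve (6) with $\|\xi^*\|_\infty\le M'$. Let $I_l\ni\xi_l^*$ be intervals of the partitions, with lengths $\rho_l$ and data $g_l,r_l$. Choose $i<j$ maximizing
$$|\Delta_{ij}(r)|/(\rho_i\rho_j).$$
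We show that the interpolant on $I_i\times I_j$ is accurate.

On the polydisc $\Omega=\{u\in\mathbb C^{\ell+1}:|u_l|<20\rho_l\}$, define
$$s_l(u)=\int_0^1g_l'(\xi_l^*+\tau u_l)\,d\tau,\qquad 1\le l<\ell.$$
Then $|s_l(u)/r_l-1|\le\theta$. Every multilinear monomial thus has relative deviation at most $e^{1/4}-1<1/3$. The coefficients of each determinant have one sign, so the same bound holds for the determinants.

For $z\in\mathbb C^2$ with $|z_1|<4\rho_i$ and $|z_2|<4\rho_j$, let $\Psi_z(u)$ be the solution of (5) with coefficients $s(u)$ whose coordinates $i,j$ equal $z$. By (7) and the choice of $i,j$,
$$|\Psi_z(u)_l|\le2\frac{\rho_l}{\rho_i}|z_1|+2\frac{\rho_l}{\rho_j}|z_2|\le16\rho_l.$$

By the Earle–Hamilton theorem [8], a holomorphic map from a bounded domain into a compact subset of it has a unique fixed point, to which all iterates converge. Let $u(z)$ be the fixed point of $\Psi_z$. The iterates starting at $0$ are holomorphic in $z$, uniformly bounded, and real for real $z$. By Vitali's theorem, $u(z)$ has the same properties.

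The fixed point satisfies $u_{l+1}-u_{l-1}=g_l(\xi^*_l+u_l)-g_l(\xi_l^*)$. For real $z$, the vector $\xi^*+u(z)$ therefore satisfies (6) up to $2\eta'$. By (8), it is within $C\eta'$ of $\Xi_{ij}(\xi_i^*+z_1,\xi_j^*+z_2)$. Hence (T3) applies on $I_i\times I_j$.

Since $C$ does not depend on $\eta'$, a value $\eta'$ of polynomial encoding length makes the error in the trace at most $\eta/2$. The chart is then sound and contains the traces of $\xi^*$. □

**Theorem 4.8.** For fixed $k$, MPDT, BoxT, and FBT are solvable in polynomial time on networks with neither a $K_{2,k}$ nor an $L_k$ minor.

*Proof.* By Lemma 4.3 for $(G,\{s,t\})$, some optimal nomination obeys one of polynomially many patterns. For each pattern, let $T$ consist of $s$, $t$, and the unfixed nodes. By Lemmas 4.2, 4.5, and 4.7, we can compute an atlas of $(G,T)$ in polynomial time, because there are only $O(1)$ rounds. Let $\eta$ be its precision, and let its range cover the box.

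On each chart, we maximize $p_s-p_t$ up to $\eta$ by (T2). We require that $x$ and the fixed loads form a nomination, that $p_t=0$, and that $p$ obeys a moderate a priori bound. We round the resulting $x$ to a rational nomination at distance $O(\eta)$ by linear programming. Finally, we evaluate all these candidates by (T1) and return the best one.

One of the charts is sound and contains an optimal trace. By Lemma 3.1(b), its candidate is optimal up to $O(n\eta/\mu)$. Unsound charts only contribute further valid nominations. A suitable choice of $\eta$ completes the proof. □

## 5. Hardness

We now reduce Clique to the maximization of a potential-difference on ladders. We first encode Clique in a simple one-register machine with a real input $Q\in[0,2]$. Then we realize this machine by pipes.

For $\kappa\ge0$, let $\tau_\kappa(y)$ be the solution $w$ of $w+\kappa\psi^{-1}(w)=y$. This function is odd, increasing, and 1-Lipschitz. A *program* $P$ is a finite sequence of steps
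$$y\leftarrow\tau_\kappa(y+aQ+b)$$
with rational $a,b,\kappa$. It *$(M,\eta)$-adds* a function $g\colon[0,2]\to\mathbb R$ if its output satisfies
$$|P(y,Q)-y-g(Q)|\le\eta\qquad\text{for all } |y|\le M,\ Q\in[0,2].$$

Affine functions are added exactly by one step with $\kappa=0$. Sums are added by concatenating programs with suitably enlarged ranges. Negating all $a,b$ turns a program for $g$ into one for $-g$. Moreover, $\tau_{H\kappa}(H^2y)=H^2\tau_\kappa(y)$ for $H>0$. Thus, multiplying all $a,b$ by $H^2$ and all $\kappa$ by $H$ gives a *scaled* program that $(H^2M,H^2\eta)$-adds $H^2g$.

**Lemma 5.1.** Let $|g|\le B$, let $S\subset[-B,B]$ be a finite set of rationals, let $w>0$ be rational, and let $0<\eta\le1$. Put $W=w|S|$ and $M_1=M+1+W\sqrt{2B+1}$. Let $H$ be a positive integer with
$$H^2\ge\max\{M_1,\,8W^2M_1/\eta^2\}.$$
If $P$ is a program that $(B+1,\eta/(4H^2))$-adds $g$, then
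$$\pm w\sum_{b\in S}\psi^{-1}(g-b)$$
can be $(M,\eta)$-added by two scaled copies of $P$, one of them negated, and $2|S|$ further steps.

*Proof.* It suffices to treat the negative sign. First add $H^2g$. Then, for each $b\in S$, perform
$$y\leftarrow\tau_{w/H}(y-H^2b),\qquad y\leftarrow y+H^2b.$$
Finally, add $-H^2g$.

Between these operations, write the register as $H^2g+z$. Initially, $z$ is within $\eta/4$ of the input value of $y$. The two steps for $b$ change $z$ to
$$z'=z-w\,\psi^{-1}(g-b+z'/H^2).$$
If $|z|\le H^2$, then $|g-b+z'/H^2|\le2B+1$, because $\tau_{w/H}$ does not increase absolute values. Hence $|z'-z|\le w\sqrt{2B+1}$. By induction, $|z|\le M_1\le H^2$ holds throughout.

By (3), omitting the terms $z'/H^2$ causes a total error of at most $W\sqrt{2M_1}/H\le\eta/2$. The register stays within $H^2(B+1)$ in absolute value. So the final subtraction has error at most $\eta/4$. □

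**Lemma 5.2.** Given a graph on $\{1,\dots,\nu\}$ and $2\le\omega\le\nu$, we can construct in time $2^{O(\omega)}\nu^{O(1)}$ a program $P$ with the following properties.

(a) If there is a clique of size $\omega$, then $P(0,Q^*)\ge7/2$ for some $Q^*\in[0,1]$.

(b) Otherwise, $P(0,Q)\le-3/2$ for all $Q\in[0,2]$.

*Proof.* For $\delta>0$ and a finite set $S\subset\mathbb Z$, define
$$\beta_\delta(x)=\frac{\psi^{-1}(x+\delta^2)-\psi^{-1}(x-\delta^2)}{2\delta},\qquad \Sigma_{S,\delta}(x)=\sum_{b\in S}\beta_\delta(x-b).$$
Direct calculation and (3) give
$$0<\beta_\delta(x)\le\min\{1,\delta/\sqrt{|x|}\},\qquad\beta_\delta(x)\ge1-\sqrt{2|x|}/\delta.$$
Set
$$r=\frac{\omega(\omega+1)}2,\quad\eta=\frac1{8r},\quad\delta=\frac{\eta}{2\nu^3},\quad\rho=\frac{(\eta\delta)^2}{2(\nu+1)},\quad\delta'=\frac{\rho}{(\nu+1)^2}.$$
For $|S|\le\nu^2$, the function $\Sigma_{S,\delta}$ is

- at most $1+\eta$ everywhere,
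- at most $\eta$ at distance at least $1/(4\nu^2)$ from $S$, and
- at least $1-\eta$ at distance at most $(\nu+1)\rho$ from $S$.

Let $S_1=\{1,\dots,\nu\}$ and $S_2=\{\nu u+v: u,v\text{ adjacent}\}$. Define
$$z_1=(\nu+1)Q,\qquad z_{i+1}=(\nu+1)\Sigma_{S_1,\delta'}(z_i),$$
$$g(Q)=5+8\Big(\sum_{i\le\omega}\Sigma_{S_1,\delta}(z_i)+\sum_{i<j\le\omega}\Sigma_{S_2,\delta}(\nu z_i+z_j)-r\Big).$$

Suppose that $v_1,\dots,v_\omega$ form a clique. The map $z_i\mapsto z_{i+1}$ is continuous. Its value is at least $\nu+1$ at $v_i$ and at most $1$ at $v_i+\rho$. Starting from $z_\omega=v_\omega$, we can therefore choose preimages $z_i\in[v_i,v_i+\rho]$ backwards. For $Q^*=z_1/(\nu+1)$, all $r$ summands are at least $1-\eta$. Hence $g(Q^*)\ge4$.

Conversely, suppose that all $r$ summands exceed $\eta$. Then each $z_i$ is within $1/(4\nu^2)$ of some $v_i\in S_1$. The integer $\nu v_i+v_j$ has distance less than $1$ from $S_2$, so it belongs to $S_2$. The nodes $v_i$ thus form a clique. If there is no clique, some summand is at most $\eta$, and $g\le-2$ follows on $[0,2]$.

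It remains to $(1,1/2)$-add $g$. All intermediate functions and all parameters above are bounded by $\nu^{O(1)}$, as are the denominators of the parameters. A multiple of $\Sigma_{S,\delta}(f)$ is added by two applications of Lemma 5.1. This takes four copies of a program for $f$ and $\nu^{O(1)}$ further steps. A required precision $\eta_0$ is replaced by $\eta_0^3/\nu^{O(1)}$, and the required ranges remain $\nu^{O(1)}$.

The nesting depth is at most $\omega$. The final program therefore has $4^\omega\nu^{O(1)}$ steps, and its coefficients have $2^{O(\omega)}\log\nu$ bits. □

We now realize this program. Let $(a_j,b_j,\kappa_j)$, $j=1,\dots,m$, be its steps, and put $a_{m+1}=b_{m+1}=0$. Let $E=\lceil2+\sum_j(2|a_j|+|b_j|)\rceil$, and set
$$R=2^{2m+6}E,\qquad T_i=2^iR,\qquad T_*=T_{2m+2},\qquad Y=(T_*+1)/2,$$
$$D_{2j-1}=\frac{2b_j-4a_jT_{2j-1}}{R^j},\qquad D_{2j}=\frac{4a_jT_{2j-1}-4b_j}{R^j},\qquad 1\le j\le m+1.$$
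Note that $|D_i|\le R/64$.

The *core* consists of two paths $u_0,\dots,u_{2m+2}$ and $v_0,\dots,v_{2m+2}$ with $u_0=v_0=o$, $u_{2m+2}=s$, and $v_{2m+2}=t$. Its pipes are as follows.

- For $i\in\{2j-1,2j\}$, both $(u_{i-1},u_i)$ and $(v_{i-1},v_i)$ have coefficient $R^j/(2T_i)$.
- For $j\le m$ with $\kappa_j>0$, there is a pipe $(u_{2j},v_{2j})$ with coefficient $(2R^j/\kappa_j)^2$.
- There is a pipe $(s,t)$ with coefficient $1/Y^2$.

The *base load* is $T_1$ at $o$. For $1\le i\le2m+1$, it is
$$\tfrac12\big(T_{i+1}-T_i\pm(D_{i+1}-D_i)\big)$$
at $u_i$ (upper sign) and $v_i$ (lower sign). The base loads are positive and sum to $T_*$. Finally, put $\gamma=1/(8R^{m+1})$ and $\theta^*=(1+\gamma/Y)^2\le3/2$.

**Lemma 5.3.** Let $Q\in[0,2]$ and $\theta\in\{1,\theta^*\}$. The core has a state with $\pi_s-\pi_t=\theta$ whose loads are the base loads, an additional load $Q$ at $o$, a load $\zeta(Q,\theta)$ at $s$, and the balance at $t$. Moreover:

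(a) If there is a clique of size $\omega$, then $\zeta(Q^*,\theta^*)\le(1-Q^*)/2-3\gamma$.

(b) Otherwise, $\zeta(Q,1)\ge(1-Q)/2+4\gamma$ for all $Q\in[0,2]$.

*Proof.* Put $\lambda_j=1+3Q/(4T_{2j-1})\in[1,1+1/R]$. Consider the system
$$U_j=U_{j-1}+a_jQ+b_j-\lambda_jR^jI_j,\qquad 1\le j\le m+1,\tag{9a}$$
$$R^j(I_j-I_{j+1})=\kappa_j\psi^{-1}(U_j),\qquad 1\le j\le m,\tag{9b}$$
with $U_0=0$ and $U_{m+1}=\theta$. Computed forwards, $U_{m+1}$ is a continuous, decreasing, and surjective function of $I_1$. So the system has a solution.

We claim that $|U_j|\le E$. Suppose that $U_j>0$, and consider the maximal run of indices in $\{1,\dots,m\}$ around $j$ with positive $U$. By (9b), $I$ is nonincreasing along this run and up to the next index. If $I_j\ge0$, we sum (9a) from the start of the run to $j$. Otherwise, we sum from $j+1$ to the index after the run. In both cases,
$$U_j\le\theta+\sum_l|a_lQ+b_l|\le E.$$
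The lower bound is symmetric. By (9a), we also obtain $|R^jI_j|\le3E$.

For $i\in\{2j-1,2j\}$, we assign the flows
$$\tfrac12\big(T_i+Q\pm(D_i+I_j)\big)$$
to the $i$th pipes of the two paths. Both flows are positive, so their squares differ by $(T_i+Q)(D_i+I_j)$. By the choice of the $D_i$, the drops along the two paths over these two indices differ by
$$\frac{R^j}2\sum_{i\in\{2j-1,2j\}}\Big(1+\frac Q{T_i}\Big)(D_i+I_j)=\lambda_jR^jI_j-a_jQ-b_j.$$
Thus, $U_j=\pi_{u_{2j}}-\pi_{v_{2j}}$. We assign the flow $(I_j-I_{j+1})/2$ to $(u_{2j},v_{2j})$, which obeys its law by (9b), and the flow $Y\sqrt\theta$ to $(s,t)$. This gives the required state, with
$$\zeta(Q,\theta)=Y(\sqrt\theta-1)+\frac{1-Q}2-\frac{I_{m+1}}2.\tag{10}$$

Combining (9a) and (9b) yields
$$U_j=\tau_{\kappa_j}\big(U_{j-1}+a_jQ+b_j-R^jI_{j+1}-(\lambda_j-1)R^jI_j\big).$$
The last two terms have absolute value at most $3E/R$ each. All steps are 1-Lipschitz, so $|U_m-P(0,Q)|\le6mE/R\le1/2$.

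Finally, $I_{m+1}=(U_m-\theta)/(\lambda_{m+1}R^{m+1})$. In case (a), we have $U_m\ge3$ and hence $I_{m+1}\ge8\gamma$. In case (b), we have $U_m\le-1$ and hence $I_{m+1}\le-8\gamma$. Both claims follow from (10). □

A booking cannot prescribe the base loads, since zero is always allowed. We overcome this by making $t$ the only exit.

**Theorem 5.4.** Clique reduces in time $2^{O(\omega)}\nu^{O(1)}$ to the complement of each of the following problems:

(a) FBT with a single exit on networks that become a minor of a ladder after deleting one pipe;

(b) BoxT on minors of ladders.

Under Assumption 2.5, neither problem is solvable in polynomial time.

*Proof.* By Observation 2.3, it suffices to achieve $\varphi_{st}\ge\theta^*$ if there is a clique, and $\varphi_{st}\le1$ otherwise. Put
$$C=(T_*+2)^2\sum_{a\text{ in the core}}\Lambda_a,\qquad c=\lceil\sqrt{2C}\rceil,\qquad H=(2c+T_*)/\gamma.$$

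(a) We add entries $w_0,w_1$ with booking $2H$ each. The pipes $(w_0,t)$ and $(w_1,t)$ have coefficient $1$. The pipe $(w_0,o)$ has coefficient $(H-1)^2$, and $(w_1,s)$ has coefficient $(2H-1)^2$. Every node with a base load is an entry whose booking equals that load. The only exit is $t$, with booking $(1+\gamma)H$. Without $(w_0,t)$, the network is a minor of $L_{2m+5}$.

Consider any nomination, and normalize $\pi_t=0$. By Lemma 3.1(c), $\pi\ge0$. Let $x_0,x_1$ be the loads at $w_0,w_1$, and let $z_0,z_1$ be the flows on $(w_0,o),(w_1,s)$. Then
$$\psi(x_0-z_0)-\psi((H-1)z_0)=\pi_o,$$
and an analogous equation holds for $w_1$. By (3),
$$0\le x_0-Hz_0\le\sqrt{2\pi_o},\qquad0\le x_1-2Hz_1\le\sqrt{2\pi_s}.\tag{11}$$
Since $x_0+x_1\le(1+\gamma)H$, the total injection into the core is at most $T_*+2$. Its potentials are therefore at most $C$, and both upper bounds in (11) are at most $c$.

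Suppose that there is no clique. Put $Q=x_0/H\in[0,2]$. By (11) and Lemma 5.3(b),
$$z_0\le Q,\qquad z_1\le(1+\gamma-Q)/2\le\zeta(Q,1).$$
Outside $t$, all loads of the core are thus at most those of the state in Lemma 5.3 with $\theta=1$. Lemma 3.1(c), applied to the core, gives $\pi_s\le1$.

If there is a clique, we nominate all base loads together with
$$x_0=HQ^*+c,\qquad x_1=H(1-Q^*)+c.$$
The total injection is $(1+\gamma)H$, so the booking is respected. By (11), $z_0\ge Q^*$ and $z_1\ge(1-Q^*)/2\ge\zeta(Q^*,\theta^*)$. Lemma 3.1(c) gives $\pi_s\ge\theta^*$.

(b) We add only $w_1$, joined to $s$ and $t$ by pipes with coefficient $H^2$. The load intervals are $[T_1,T_1+1]$ at $o$, $[0,1]$ at $w_1$, $\{0\}$ at $s$, and $\{-T_*-1\}$ at $t$. All other loads are fixed at the base loads.

If the load at $o$ is $T_1+Q$, then the load at $w_1$ is $1-Q$. As in (11), we obtain $0\le H(1-Q-2z_1)\le c$. Hence
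$$(1-Q)/2-\gamma\le z_1\le(1-Q)/2.$$
Lemmas 5.3 and 3.1(c) finish the proof as in (a). □

We can now state the dichotomy.

**Theorem 5.5.** Let $\mathcal G$ be a minor-closed class of graphs.

(a) If $\mathcal G$ omits some $K_{2,k}$ and some ladder, then MPDT, BoxT, and FBT are solvable in polynomial time on $\mathcal G[c]$ for every fixed $c$.

(b) Otherwise, under Assumption 2.5, neither BoxT on $\mathcal G[0]$ nor FBT on $\mathcal G[1]$ is solvable in polynomial time.

*Proof.* (a) Choose $k\ge2$ such that $\mathcal G$ omits $K_{2,k}$ and $L_k$. Deleting an edge from a graph with a $K_{2,2k}$ minor leaves a $K_{2,k}$ minor. Indeed, either at most one of the $2k$ branch sets is lost, or one of the two central branch sets splits and we keep its better half. Likewise, deleting an edge from a graph with an $L_{2k}$ minor leaves an $L_k$ minor.

Hence no block of a network in $\mathcal G[c]$ has a $K_{2,2^ck}$ or an $L_{2^ck}$ minor. Both graphs are 2-connected, so the network has no such minor either. Theorem 4.8 applies.

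(b) If $\mathcal G$ contains all ladders, we use Theorem 5.4. If $\mathcal G$ contains all $K_{2,k}$, then $\mathcal G[0]$ contains the networks of [17]. For these, Lemmas 4.3 and 4.17 of [17] show that $\varphi_{st}\ge1$ if a given Partition instance is solvable, and $\varphi_{st}<\theta$ otherwise. Here, $\theta<1$ is a rational number computable in polynomial time. By Observation 2.3, FBT is coNP-hard on $\mathcal G[0]$. □

## 6. Outerplanar Networks

The loads of a booking have prescribed signs. We now exploit this to show that the extra pipe in Theorem 5.4(a) is needed.

Let $G$ be outerplanar and let $\mathcal D$ be a booking. After pruning as in Section 4, every load interval still contains $0$, and the blocks form a chain from $s$ to $t$. We use the laws
$$f_a(q)=\Lambda_aq\sqrt{q^2+\delta^2}.$$
They differ from $\Lambda_a\psi$ by at most $\Lambda_a\delta^2/2$. By Lemma 3.1(a), a value $\delta$ of polynomial encoding length suffices.

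Let $J_a(x,y)$ be the current on $a=(u,v)$ when a unit current is sent from $x$ to $y$ through the conductances $\gamma_a=1/f_a'(q_a)$. Kirchhoff's formula [6, Chapter II] states that
$$J_a(x,y)=\gamma_a\,\frac{W(xu|vy)-W(xv|uy)}{W}.\tag{12}$$
Here, $W$ is the sum over all spanning trees of the product of their conductances. The term $W(xu|vy)$ is the same sum over spanning forests with two components, one containing $x,u$ and the other containing $v,y$.

We call an expression *positive* if it has the form $P/W$ for a multilinear polynomial $P$ in $\gamma$ with nonnegative coefficients. Suppose that $x,u,v,y$ occur in this cyclic order on the outer cycle of a block, where $x=u$ and $v=y$ are allowed. Then $W(xv|uy)=0$ by planarity, so $J_a(x,y)$ is positive. It is nonzero if $a$ lies on an outer path from $x$ to $y$.

**Lemma 6.1.** It suffices to evaluate polynomially many nominations and to solve polynomially many problems of the following form. Two nodes $w_0,w_1$ split the outer cycle of a block into an upper and a lower path. The interior loads are fixed, nonnegative on the upper path, and nonpositive on the lower path. We maximize a potential-difference over an interval of loads $Q$ at $w_0$, with the balance taken at $w_1$.

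*Proof.* The gradient of $\pi_s-\pi_t$ with respect to the loads is the potential $h$ of a unit current from $s$ to $t$. At an optimum, there is a multiplier $\lambda$ such that $d_u=d_u^+\ge0$ if $h_u>\lambda$, and $d_u=d_u^-\le0$ if $h_u<\lambda$.

By (12), $h$ decreases strictly along both outer paths of each block, in the direction from $s$ to $t$. Hence there are polynomially many possible sign patterns of $h-\lambda$, each with at most two zeros. With at most one zero, the balance determines the nomination.

Two zeros $w_0,w_1$ must lie in the interiors of the two outer paths of one block. The flows in the other blocks are then fixed. Moving their loads to the two ends of this block preserves the signs. □

Fix such a problem, and let $m$ be the number of pipes of the block. A *rung* is a pipe between the interiors of the two paths, oriented from the upper to the lower one. All other pipes are oriented in the direction from $w_0$ to $w_1$. As functions of $Q$, the flows satisfy
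$$q_a'=J_a(w_0,w_1).\tag{13}$$
This expression is positive unless $a$ is a rung. For rungs, the near-homogeneity of the laws provides a substitute.

**Lemma 6.2.** Put $e(q)=q\delta^2/(2q^2+\delta^2)$. Every rung $a$ satisfies
$$q_a=Q_aq_a'+P_a+E_a,\tag{14}$$
where $Q_a-Q$ is a rational constant, $P_a$ is positive, and
$$E_a=\sum_{a'=(x,y)}e(q_{a'})J_a(x,y)-e(q_a).$$

*Proof.* We have $2f_a(q)=f_a'(q)(q+e(q))$. Thus, $q+e(q)$ is the electrical flow with conductances $\gamma$ and loads $d+\partial e(q)$.

Let $a=(u,v)$, let $X$ be the node set of the part of the outer cycle from $u$ through $w_0$ to $v$, and put $Q_a=\sum_{x\in X}d_x$. Superposition and (13) give (14) with
$$P_a=\sum_{x\in X\setminus\{w_0\}}d_xJ_a(x,w_0)+\sum_{x\notin X\cup\{w_1\}}d_xJ_a(x,w_1).$$
Consider a summand, with corresponding node $w\in\{w_0,w_1\}$. If $x$ is on the upper path, then $d_x\ge0$ and $x,u,v,w$ are in cyclic order. If $x$ is on the lower path, the summand equals $|d_x|J_a(w,x)$, and $w,u,v,x$ are in cyclic order. In both cases, it is positive. □

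**Theorem 6.3.** For bookings on outerplanar networks, MPDT and FBT are solvable in polynomial time.

*Proof.* Consider a problem from Lemma 6.1. Let $M\geq 1$ be a moderate bound on $|Q|$, all $|Q_a|$, and all flows. Since $|q_a'|\le1$, the objective has a moderate Lipschitz constant. We remove from the range of $Q$ the $\eta$-neighborhoods of the zeros of all $Q_a$. For a suitable $\eta$ of polynomial encoding length, one candidate point in each removed part suffices.

At most $m+1$ intervals remain. On these, we define the speed
$$S(Q)=\frac1M+\sum_a\frac{|q_a'|}{|q_a|+\delta}+\sum_{a\text{ rung}}\frac1{|Q_a|}.$$

*The integral of $S$ is polynomially bounded.* The first and the last term are immediate. For the middle one, put $l_a=\operatorname{sign}(q_a)\log(1+|q_a|/\delta)$. Then $|l_a|\le\log(1+M/\delta)$ and $l_a'=q_a'/(|q_a|+\delta)$. If $a$ is not a rung, $l_a$ is monotone.

For a rung, (14), $P_a\ge0$, and $|E_a|=O(m\delta)$ give the one-sided bound $Q_al_a'\le O(m)$. On each remaining interval, $Q_a$ has constant sign. So either the positive or the negative part of $l_a'$ is bounded by $O(m)/|Q_a|$. Since $l_a$ itself is polynomially bounded, so is its total variation.

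*The speed controls analytic continuation.* Fix a real $Q_0$, and put $S_0=S(Q_0)$ and $\rho_a=|q_a(Q_0)|+\delta$. Let $\Omega$ be the complex polydisc given by $|q_a-q_a(Q_0)|\le c_1\rho_a/m$, where $c_1$ is a small absolute constant.

On $\Omega$, each $\gamma_a$ is holomorphic and has relative deviation $O(c_1/m)$. Every multilinear monomial in $\gamma$ thus has relative deviation at most $1/3$. Consequently, positive expressions grow in modulus by a factor of at most $2$. By (12), we also have $|J_a|\le2$ and $|E_a|=O(m\delta)$.

Continue $q$ to complex $Q$ by the holomorphic differential equation (13). Equation (14) persists by the identity theorem. Suppose that $q\in\Omega$ and $|Q-Q_0|\le1/(2S_0)$. For a rung, we then have $|Q_a|\ge|Q_a(Q_0)|/2$ and
$$|P_a|\le2P_a(Q_0)\le2|Q_a(Q_0)\,q_a'(Q_0)|+O(m\rho_a).$$
Hence (14) gives $|q_a'|=O(mS_0\rho_a)$. For the other pipes, the same bound follows from positivity.

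Therefore, $q$ is holomorphic and stays in $\Omega$ on the disc of radius $R_0=c_2/(m^2S_0)$ around $Q_0$, for an absolute constant $c_2>0$. At the real points of this disc, $S=O(m^2S_0)$. If $S(Q)\le S_0$ at such a point, then $Q_0$ lies in the corresponding disc around $Q$. Exchanging the two points shows that $S$ is also at least a constant times $S_0/m^2$ on the disc.

*The algorithm.* We traverse the remaining intervals in steps of length between $R_0/8$ and $R_0/4$, using points of a fixed dyadic grid and (T1) to estimate $S_0$. Apart from the last step in each interval, every step contributes at least a constant times $m^{-4}$ to the integral of $S$. So there are polynomially many steps.

On the disc of each step, the objective is holomorphic and moderate. We interpolate it by (T3), maximize the interpolant by (T2), and return the best candidate. □

## 7. Conclusion

With a tolerance encoded in binary and under Assumption 2.5, two graph families determine the complexity of robust feasibility in passive gas networks whose blocks range over a minor-closed class. These are the graphs $K_{2,k}$, which underlie the reduction in [17], and the ladders. For boxes, the classification is exact. For bookings, it is exact once one additional pipe is allowed. In particular, cactus graphs lie on the easy side. The lower bounds also hold without a tolerance, since an exact algorithm solves the problem with one.

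Our algorithms are not designed for practical use, and the exponent in Theorem 4.8 depends on $k$. It remains open whether this dependence can be removed. It also remains open to classify FBT on $\mathcal G[0]$ when $\mathcal G$ contains all ladders but omits some $K_{2,k}$. Theorems 5.4 and 6.3 show that both easy and hard classes occur in this range.

## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. "On the Complexity of Numerical Analysis." In: *SIAM Journal on Computing* 38 (2009).

[2] D. Aßmann, F. Liers, M. Stingl, and J. C. Vera. "Deciding Robust Feasibility and Infeasibility Using a Set Containment Approach: An Application to Stationary Passive Gas Network Operations." In: *SIAM Journal on Optimization* 28 (2018).

[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry.* 2nd ed. Springer, 2006.

[4] M. Ben-Or and R. Cleve. "Computing Algebraic Formulas Using a Constant Number of Registers." In: *SIAM Journal on Computing* 21 (1992).

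[5] G. Binyamini and D. Novikov. "Complex Cellular Structures." In: *Annals of Mathematics* 190 (2019).

[6] B. Bollobás. *Modern Graph Theory.* Springer, 1998.

[7] M. Cygan et al. *Parameterized Algorithms.* Springer, 2015.

[8] C. J. Earle and R. S. Hamilton. "A Fixed Point Theorem for Holomorphic Mappings." In: *Proceedings of Symposia in Pure Mathematics* 16. AMS, 1970.

[9] V. Grimm, L. Schewe, M. Schmidt, and G. Zöttl. "A Multilevel Model of the European Entry-Exit Gas Market." In: *Mathematical Methods of Operations Research* 89 (2019).

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[11] T. Huynh, G. Joret, P. Micek, M. T. Seweryn, and P. Wollan. "Excluding a Ladder." In: *Combinatorica* 42 (2022). arXiv:2002.00496.

[12] M. Labbé, F. Plein, and M. Schmidt. "Bookings in the European Gas Market: Characterisation of Feasibility and Computational Complexity Results." In: *Optimization and Engineering* 21 (2020).

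[13] M. Labbé, F. Plein, M. Schmidt, and J. Thürauf. "Deciding Feasibility of a Booking in the European Gas Market on a Cycle is in P for the Case of Passive Networks." In: *Networks* 78 (2021).

[14] J. J. Maugis. "Étude de réseaux de transport et de distribution de fluide." In: *RAIRO – Operations Research* 11 (1977).

[15] M. Robinius, L. Schewe, M. Schmidt, D. Stolten, J. Thürauf, and L. Welder. "Robust Optimal Discrete Arc Sizing for Tree-Shaped Potential Networks." In: *Computational Optimization and Applications* 73 (2019).

[16] B. Scellier and S. Mishra. *A Universal Approximation Theorem for Nonlinear Resistive Networks.* arXiv:2312.15063.

[17] J. Thürauf. "Deciding the Feasibility of a Booking in the European Gas Market is coNP-hard." In: *Annals of Operations Research* 318 (2022).

[18] J. Thürauf, J. Grübel, and M. Schmidt. *Adjustable Robust Nonlinear Network Design Without Controllable Elements under Load Scenario Uncertainties.* arXiv:2405.17867.

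[19] L. N. Trefethen. *Approximation Theory and Approximation Practice.* SIAM, 2013.

[20] M. Vuffray, S. Misra, and M. Chertkov. *Monotonicity of Dissipative Flow Networks Renders Robust Maximum Profit Problem Tractable: General Analysis and Application to Natural Gas Flows.* arXiv:1504.00910.
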